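\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\N}{\mathsf{N}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\pack}[1]{\langle #1\rangle}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\rel}[1]{\mathit{#1}}

\title{Expressiveness within Sequence Datalog\\ over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aamer, Hidders, Paredaens and Van den Bussche compared the 64
fragments of Sequence Datalog given by six language features, for
queries between flat monadic instances over an infinite alphabet.
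We extend their classification to every nonempty finite alphabet,
and to Boolean queries.  Their theorem remains true exactly when
there are at least two letters.  Over one letter, where the language
is Datalog on the natural numbers with addition, there are eight
classes of fragments instead of eleven.  Two results about arity
underlie this case.  With recursion and intermediate predicates,
monadic programs with stratified negation express exactly the
computable functions on finite sets of natural numbers.  This solves
the open problem of Aamer et al.  Without recursion and packing, but
with negation, the arity hierarchy is strict at every level, already
for Boolean queries.
\end{abstract}

\section{Introduction}

Datalog with concatenation has served as a query language for
collections of sequences since the work of Bonner and Mecca
\cite{bm}.  Aamer, Hidders, Paredaens and Van den Bussche \cite{ahpv}
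determined what six of its features contribute to its expressive
power: higher arities ($\A$), equations ($\E$), intermediate
predicates ($\I$), negation ($\N$), packing ($\P$) and recursion
($\R$).  Their main theorem tells, for any two sets of features,
whether the first is subsumed by the second.  It yields eleven
equivalence classes, and it shows that arity and packing are never
needed.

That theorem assumes infinitely many atomic values.  Often, however,
the alphabet is fixed and small, as with genomic sequences or bit
strings.  The extreme case is a single letter, where sequences are
natural numbers and concatenation is addition.  The known proofs are
sensitive to this change.  Their inexpressibility arguments use an
unbounded supply of values, and their elimination of arity needs two
different separators.  In fact, Aamer et al.\ close with a question
that goes back to \cite{jlogic}: what can monadic Datalog with
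stratified negation compute on finite sets of natural numbers, if it
has only constants and addition?  We know of no earlier answer.

In this paper we remove the assumption on the alphabet.  As in
\cite{ahpv}, the inputs and outputs of queries have arity at most one
and contain no packing.  Our results are the following.
\begin{enumerate}
\item Over every finite alphabet, the fragment $\{\I,\N,\R\}$
expresses exactly the computable queries, and $\{\I,\R\}$ exactly the
monotone computable queries (Theorem~\ref{thm:complete}).  The
one-letter case answers the above question.
\item Over one letter, arity is \emph{not} redundant.  For every
$m\ge2$, some Boolean query is computed by two nonrecursive rules
with negation and one $m$-ary predicate, but by no nonrecursive,
packing-free program of smaller arity (Theorem~\ref{thm:hierarchy}).
Hence, even over an infinite alphabet, eliminating arity from such
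programs requires two constants (Corollary~\ref{cor:constants}).
\item We characterize subsumption among the 64 fragments over every
alphabet (Theorem~\ref{thm:main}).  With two or more letters, the
eleven classes persist.  With one letter, we obtain the eight classes
of Figure~\ref{fig:hasse}.  For Boolean queries, the numbers of
classes are seven and six, respectively.
\end{enumerate}

\begin{figure}
\centering
\begin{tikzpicture}[xscale=3.4,yscale=1.05]
\node (o) at (0,0) {$\emptyset\equiv\{\E\}\equiv\{\I\}$};
\node (n) at (-0.6,1) {$\{\N\}$};
\node (r) at (0.6,1) {$\{\R\}$};
\node (in) at (-1,2) {$\{\I,\N\}$};
\node (nr) at (0,2) {$\{\N,\R\}$};
\node (ir) at (1,2) {$\{\I,\R\}$};
\node (ain) at (-1,3) {$\{\A,\I,\N\}\equiv\{\I,\N,\P\}$};
\node (top) at (0,4) {$\{\I,\N,\R\}$};
\draw (o)--(n) (o)--(r) (n)--(in) (n)--(nr) (r)--(nr) (r)--(ir)
      (in)--(ain) (ain)--(top) (nr)--(top) (ir)--(top);
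\end{tikzpicture}
\caption{The eight classes of fragments over a one-letter alphabet.
Expressive power strictly increases along upward edges.}
\label{fig:hasse}
\end{figure}

The second result takes the most work.  Classical arity hierarchies
\cite{grohe} do not allow built-in arithmetic, so we turn to circuit
complexity.  Our queries are variants of the orthogonal vectors
problem.  Nearly optimal constant-depth lower bounds for that problem
were recently proved by Choudhury, Limaye, Sreenivasaiah and
Srinivasan \cite{clss} and by Chukhin \cite{chukhin}, in a line of
work begun by Rossman \cite{rossman} and Amano \cite{amano}.  These
bounds count all gates.  They do not bound arity, because a monadic
program may have any number of variables in its rule bodies, and so
may translate to circuits of any polynomial size.  We need a lower
bound in which an entire DNF of bounded width counts as a single gate.
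In this model $k$-clique, for fixed $k$, costs just one gate.  We
obtain the bound by applying a sensitivity argument in Rossman's
style to the \emph{first true term} of each DNF.

Sections \ref{sec:lang} and~\ref{sec:frag} recall the language and
its fragments.  Section~\ref{sec:expr} contains the simulations and
Section~\ref{sec:inexpr} the separations.  The classification is
derived in Section~\ref{sec:main}.  Section~\ref{sec:concl} discusses
further related work.

\section{Sequence Datalog over an alphabet}\label{sec:lang}

We use the definitions of \cite{ahpv}, with the set of atomic values
as a parameter.

\subsection{Data model}

An \emph{alphabet} $D$ is a nonempty, finite or countably infinite
set of \emph{letters}.  A \emph{path} is a finite sequence of
\emph{values}, and a value is a letter or a \emph{packed} path
$\pack p$.  We write $\epsilon$ for the empty path and a dot for
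concatenation, and we also view paths as strings of letters and
brackets.  An \emph{instance} assigns to each relation name of a
schema a finite relation on paths.  Paths and instances without
brackets are \emph{flat}.

\subsection{Syntax and semantics}

\emph{Expressions} are built like paths, but may also contain atomic
variables, which range over $D$, and path variables, which range over
paths.  All variables in the programs that we display are path
variables.  An \emph{atom} is a predicate $T(e_1,\dots,e_k)$ or an
equation $e=e'$.  A \emph{rule} has a predicate as its head and a
finite set of possibly negated atoms as its body.

The variables of the positive body predicates are \emph{limited}.  If
all variables on one side of a positive equation are limited, then so
are those on the other side.  Rules must be \emph{safe}, meaning that
all their variables are limited.  A \emph{program} is a finite set of
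rules with stratified negation, under the usual semantics.  Its
relation names are divided into input names and IDB names, and only
the latter occur in heads.\footnote{We allow an IDB name to have no
rules.  Thus the empty query belongs to every fragment.}  A program
\emph{terminates} on an instance if all derived relations are finite.

When $D=\{a\}$ we identify $a^n$ with the number $n$.  Atomic
variables can then be replaced by $a$, and packing-free expressions
become linear forms over $\mathbb N$.  For example, $2x+y+1$ stands
for $x\cdot x\cdot y\cdot a$.  We write $x<y$ for the equation
$y=x+z+1$, with $z$ fresh.

\section{Features, fragments, and queries}\label{sec:frag}

A program uses $\A$ if it has a predicate of arity at least two; $\E$
if it has an equation, negated or not; $\I$ if it has at least two
IDB names; $\N$ if it has a negated atom; $\P$ if it has brackets;
and $\R$ if its dependency graph has a cycle.  A \emph{fragment} is a
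set of features, and contains the programs that use no other
features.

A \emph{query} is a total mapping from the flat instances of a schema
with arities at most one to flat relations of a fixed arity, zero or
one.  In the first case the query is \emph{Boolean}.  A program
computes the query if it terminates on every flat instance, with the
result in a designated IDB relation, usually called $S$.  Its other
IDB relations are \emph{intermediate}.

We write $F_1\le_D F_2$ if every query over $D$ that is computed in
$F_1$ is also computed in $F_2$.  We write $F_1\le_D^{\rm bool}F_2$
if this holds for Boolean queries.  All constants in programs must
belong to $D$.

\section{Expressibility results}\label{sec:expr}

Three transformations from \cite[Theorems 4.2, 4.7 and 4.16]{ahpv}
carry over to small alphabets.  We recall them to make clear what
they require.

\begin{proposition}[\cite{ahpv}]\label{prop:known}\leavevmode
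\begin{enumerate}
\item If $|D|\ge2$, then $F\le_D F-\{\A\}$ for every $F$.
\item For every $D$, we have $\{\A,\E,\I\}\le_D\{\A,\I\}$ and
$\{\A,\E,\I,\N\}\le_D\{\A,\I,\N\}$.
\item For every $D$, we have $\{\A,\E,\I\}\le_D\{\E\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) For letters $a\ne b$, the map
$(u,v)\mapsto u\cdot a\cdot v\cdot a\cdot u\cdot b\cdot v$ is
injective \cite[Lemma~4.1]{ahpv}.  Use it repeatedly to merge
arguments.

(2) Collect the valuations of the positive predicates of a rule in a
new relation $T(\bar x)$.  By safety, the positive equations $e=e'$
can be processed in such an order that the variables of $e$ are
always among those collected so far.  Add
$U(\bar x,e)\gets T(\bar x)$ and
$T'(\bar x,\bar y)\gets U(\bar x,e')$, where $\bar y$ are the new
variables of $e'$, and continue with $T'$.  Afterwards treat each
negated equation likewise, using
$T'(\bar x)\gets T(\bar x),\neg U(\bar x,e')$.  The last relation
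replaces the positive predicates and the equations of the rule.

(3) Unfold each intermediate predicate, equating the arguments of the
call with those in the head of the called rule.
\end{proof}

We will also use a variant of \cite[Lemma~5.1]{ahpv}.

\begin{lemma}\label{lem:bound}
For every nonrecursive program $\pr$ there is a constant $c$ with the
following property.  On a flat input with paths of length at most
$n$, where $n\ge1$, a valuation that satisfies a rule body maps every
variable and expression of that rule to a string of at most $cn$
symbols, at most $c$ of which are brackets.  Moreover, $\pr$ can be
evaluated on $\{R(a^n)\}$ in time polynomial in $n$.
\end{lemma}
\begin{proof}
Measure strings either by their number of symbols or by their number
of brackets.  The measure of an expression is a constant plus the
measures of its variable occurrences.  Take the variables of a rule
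in the order in which they become limited.  The value of each is a
substring of a stored path, or of the value of an expression in
earlier variables.  So, if the stored paths have measure at most $M$,
everything in the rule has measure $O(M+1)$.  The same order lets us
enumerate the satisfying valuations in time polynomial in the size of
the stored relations.  Now use induction along the dependency graph.
\end{proof}

\subsection{Packing}

The next proof uses the idea of packing structures from \cite{ahpv}.
By bounding the number of brackets in advance, it avoids associative
unification.  It introduces no constants.

\begin{lemma}\label{lem:packing}
Let $D$ be any alphabet.  If $\I\notin F$, then
$F\le_D F\cap\{\E,\N,\R\}$.  If $\R\notin F$, then
$F\le_D(F-\{\P\})\cup\{\A\}$.
\end{lemma}
\begin{proof}
In both cases, a constant $c$ bounds the number of brackets in the
values of variables under satisfying valuations.  Without recursion,
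this is Lemma~\ref{lem:bound}.  Without intermediate predicates,
every relation is an input or the output.  It is therefore flat and
of arity at most one, and the proof of Lemma~\ref{lem:bound} applies
with $M=0$.

Every path is uniquely of the form $u_0\beta_1u_1\cdots\beta_ru_r$,
with brackets $\beta_i$ and flat paths $u_i$.  Call
$\beta_1\cdots\beta_r$ its \emph{shape} and the $u_i$ its
\emph{components}.  Copy each rule once for every assignment of
shapes of length at most $c$ to its path variables.  In the copy,
replace a variable $x$ of shape $\beta_1\cdots\beta_r$ by
$x_0\beta_1x_1\cdots\beta_rx_r$, with fresh variables $x_i$.

It suffices to apply the copies under flat valuations.  Then each
expression has a fixed shape, and its components are given by
packing-free expressions.  Rewrite the atoms as follows.
\begin{itemize}
\item An equation becomes false if its sides differ in shape.
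Otherwise it becomes the conjunction of the equations between
corresponding components.
\item An input or output predicate becomes false if it contains
brackets.
\item An intermediate predicate $T(\bar e)$ becomes
$T_\sigma(\bar f)$, where $\sigma$ lists the shapes and $\bar f$ the
components of $\bar e$.
\end{itemize}
A copy with a false head never fires, since the output is flat.  Drop
these copies, as well as those with a false body literal.  Delete
true literals, and split rules to remove negated conjunctions.

The resulting rules are safe, because the components of a variable
become limited in the same way as the variable did.  By induction on
the evaluation, $T_\sigma$ holds the components of the $T$-tuples of
shape $\sigma$, and the output is unchanged.  The only feature that
can be introduced is $\A$, and only in intermediate predicates.
\end{proof}

\subsection{Equations}

\begin{lemma}\label{lem:eq}
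Over a one-letter alphabet, all equations can be removed from a
packing-free program without changing any of its relations and
without introducing any feature.
\end{lemma}
\begin{proof}
Consider a rule with variables $\bar x$.  Its equations and negated
equations define a set of vectors in Presburger arithmetic.  By the
theorem of Ginsburg and Spanier \cite{gs}, every such set is a finite
union of sets
\[
\{\bar c+z_1\bar p_1+\dots+z_h\bar p_h\mid z_1,\dots,z_h\in\mathbb N\},
\]
where $\bar c$ and the $\bar p_j$ are vectors over $\mathbb N$ and
$\bar p_j\neq\bar0$.  For each of these sets, make a copy of the rule
without its equations, and substitute
$\bar c+\sum_jz_j\bar p_j$ for $\bar x$.  Together, the copies are
equivalent to the rule.

It remains to check safety.  Suppose that $z_j$ occurs in no positive
predicate.  Then $\bar p_j$ vanishes on the variables of the original
positive predicates.  Both $\bar c$ and $\bar c+\bar p_j$ satisfy
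each positive equation.  So, if $\bar p_j$ vanishes on the variables
of one side, then by nonnegativity it vanishes on those of the other
side.  As all of $\bar x$ is limited, $\bar p_j=\bar0$, a
contradiction.
\end{proof}

\subsection{Arity in the presence of recursion}

Minsky \cite{minsky} showed how to store the counters of a machine in
the exponents of one number.  The obstacle to using this for queries
is the conversion of inputs and outputs.  For instance, a two-counter
machine cannot turn $n$ into $2^n$, as Schroeppel proved
\cite[Item~64]{hakmem}.  A monadic program can, by storing the pair
$(n,2^n)$ as the sum $2^n+n$.

\begin{lemma}\label{lem:exp}
Over a one-letter alphabet, the queries
$\exp(X)=\{2^x\mid x\in X\}$ and $\log(X)=\{x\mid 2^x\in X\}$ are
computed in $\{\I,\R\}$.
\end{lemma}
\begin{proof}
Let $\pi(x,p)$ abbreviate the three atoms $G(p+x)$, $U(p)$ and $x<p$.
Consider the program with the facts $U(1)$ and $G(1)$ and the rules
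\begin{align*}
U(2p)&\gets\pi(x,p),\,X(x+z+1), &
\rel{Exp}(p)&\gets\pi(x,p),\,X(x),\\
G(2p+x+1)&\gets\pi(x,p),\,X(x+z+1), &
\rel{Log}(x)&\gets\pi(x,p),\,X(p).
\end{align*}
Let $n=\max(X\cup\{0\})$.  We claim that $U=\{2^i\mid i\le n\}$ and
$G=\{2^i+i\mid i\le n\}$.  All these facts are derived, by induction
on $i$.  Conversely, suppose that $p+x=2^i+i$, where $p$ is a power
of two and $x<p$.  Then both $p$ and $2^i$ are the largest power of
two not exceeding this sum, so $p=2^i$ and $x=i$.  On the claimed
relations, $\pi(x,p)$ therefore holds exactly when $x\le n$ and
$p=2^x$.  Hence these relations are closed under the rules, which
proves the claim.

It follows that the program terminates, with $\rel{Exp}=\exp(X)$ and
$\rel{Log}=\log(X)$.  Lemma~\ref{lem:eq} removes the comparison.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $D$ be finite and let $\{\I,\R\}\subseteq F$.  If $\N\in F$, then
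$F$ expresses exactly the computable queries over $D$.  If
$\N\notin F$, then $F$ expresses exactly the monotone computable
queries over $D$.
\end{theorem}
\begin{proof}
Safe rules can be applied effectively, as in Lemma~\ref{lem:bound}.
So a terminating program yields a computable query, which is monotone
if there is no negation.  Conversely, let $Q$ be computable.  We
first assume that $D=\{a\}$.  By Lemma~\ref{lem:eq} we may use
comparisons.  We represent nullary relations by subsets of $\{0\}$.

\paragraph{Step 1: Encode the input.}
Merge the input relations $R_0,\dots,R_{k-1}$ by the rules
$X(kx+i)\gets R_i(x)$.  A subinstance $J$ of the input $I$
corresponds to a set $Y\subseteq X$, and we call $\sum_{y\in Y}2^y$
the \emph{code} of $J$.  Compute $X'=\exp(X)$, and add the fact
$C(0)$ and the rule
\[
C(x+p)\gets C(x),\,X'(p),\,x<p.
\]
This sums distinct members of $X'$ in increasing order.  So $C$ holds
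the codes of all subinstances of $I$.

If $Q$ is monotone, let $C^*=C$.  Otherwise, add the rules
\[
L(x)\gets C(x+z+1),\qquad C^*(x)\gets C(x),\,\neg L(x),
\]
which retain only the largest code, that of $I$.  In both cases,
$Q(I)$ is the union of the sets $Q(J)$ over all $J$ coded in $C^*$.

\paragraph{Step 2: Run a counter machine.}
Machines with finitely many counters, increments, and decrements with
zero test compute all computable functions on $\mathbb N$
\cite{minsky}.  Add two-way nondeterministic jumps.  Take a machine
that, started with the code of $J$ in its first counter and zero in
the others, computes $Q(J)$ and rejects if this set is empty.
Otherwise it chooses any $y\in Q(J)$ and halts in a state
$\rm accept$ with counters $(y,0,\dots,0)$.  All its runs halt.  By
K\H{o}nig's lemma, it reaches finitely many configurations from each
code.

Let $p_1=2,p_2,p_3,\dots$ be the primes.  Represent the configuration
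with state $q$ and counters $c_j$ by the fact
$T_q(\prod_jp_j^{c_j})$.  Copy $\exp(C^*)$ into the relation of the
initial state, and translate the transitions from $q$ to $q'$ as
follows:
\begin{align*}
T_{q'}(p_jx)&\gets T_q(x)&&\text{increment counter $j$;}\\
T_{q'}(x)&\gets T_q(p_jx)&&\text{decrement counter $j$, if positive;}\\
T_{q'}(p_jx+r)&\gets T_q(p_jx+r)&&\text{counter $j$ is zero (all $0<r<p_j$);}\\
T_{q'}(x)&\gets T_q(x)&&\text{jump.}
\end{align*}
The $p_j$ are constants, so these are legal rules.  They derive
exactly the reachable configurations, and hence terminate.

\paragraph{Step 3: Decode the output.}
We have $Q(I)=\log(T_{\rm accept})$, so a last use of
Lemma~\ref{lem:exp} completes the one-letter case.

\medskip
Now let $D=\{a_1,\dots,a_d\}$ with $d\ge2$, and write numbers as
powers of $a_1$.  The equations $\#\epsilon=0$ and
$\#(u\cdot a_i)=d\,\#u+i$ define a computable bijection from $D^*$ to
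$\mathbb N$.  We translate a unary input $R$ to numbers, and a
numeric output $S'$ back to paths, by the facts $T(\epsilon,0)$ and
$T'(\epsilon,0)$ and the following rules, for $i=1,\dots,d$:
\begin{align*}
T(u\cdot a_i,\,dx+i)&\gets T(u,x),\,R(u\cdot a_i\cdot v),&
R'(x)&\gets T(u,x),\,R(u),\\
T'(u\cdot a_i,\,dx+i)&\gets T'(u,x),\,S'(dx+i+z),&
S(u)&\gets T'(u,x),\,S'(x).
\end{align*}
These rules terminate.  Between the two translations, run the
one-letter program for the translated query.  By safety, it never
encounters another letter.  Finally, remove arity by
Proposition~\ref{prop:known}(1).
\end{proof}

In particular, we have the answer to the question from
\cite[Section~8]{ahpv}.

\begin{corollary}
Terminating monadic Datalog programs with stratified negation,
constants and addition express exactly the computable functions from
finite subsets of $\mathbb N$ to finite subsets of $\mathbb N$.  Two
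strata suffice.
\end{corollary}

\section{Inexpressibility results}\label{sec:inexpr}

\subsection{Arity in the absence of recursion}

For $m\ge2$, let $Q_m$ be the Boolean query on unary relations
$K,B,R_1,\dots,R_m$ that is computed by the following program in
$\{\A,\I,\N\}$:
\begin{align*}
T(x_1,\dots,x_m)&\gets K(x_1),\dots,K(x_m),\,B(y),\,
R_1(x_1\cdot y),\dots,R_m(x_m\cdot y),\\
S&\gets K(x_1),\dots,K(x_m),\,\neg T(x_1,\dots,x_m).
\end{align*}
We will show that, over one letter, a nonrecursive packing-free
program for $Q_m$ needs arity $m$.  We translate programs to networks
of DNFs, prove a lower bound for such networks, and then embed the
hard function in $Q_m$.

\subsubsection{Networks}

A \emph{network} over a set of Boolean variables is a sequence of
\emph{gates}, one of which is the output.  Each gate is a disjunction
of \emph{terms}.  Each term is a conjunction of possibly negated
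variables and earlier gates.  The \emph{width} is the largest number
of literals in a term.  The \emph{depth} of a gate is one more than
the largest depth of a gate that it uses, or one if it uses none.
The depth of the network is the largest depth of a gate.  Its
\emph{size} is the number of gates; terms are not counted.

\begin{lemma}\label{lem:network}
Let $\pr$ be a nonrecursive, packing-free program over one letter
that computes a Boolean query and has arities at most $k$.  On inputs
with numbers at most $n$, the query is computed, from the truth
values of the input facts, by a network of size $O(n^k)$.  The depth
and width are bounded independently of $n$.
\end{lemma}
\begin{proof}
Let $c$ be as in Lemma~\ref{lem:bound}.  Take one gate for each IDB
fact with arguments at most $cn$.  Give it one term for each rule and
valuation that yield this fact as head, satisfy the equations and
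negated equations, and keep all variables and expressions at most
$cn$.  The term consists of the remaining body literals, where input
facts with an argument above $n$ are false.  Correctness follows from
Lemma~\ref{lem:bound}, by induction along the dependency graph.
\end{proof}

\subsubsection{First true terms}

We identify a truth assignment on a set $V$ of variables with a
subset of $V$.  For assignments $X,Y$ and a set $U\subseteq V$, let
$X[Y/U]$ agree with $Y$ on $U$ and with $X$ elsewhere.  For a
function $f$ on assignments, not necessarily Boolean, let
$\dep(f,X,U)\subseteq U$ be the set of variables on which
$Y\mapsto f(X[Y/U])$ depends.  Two properties are immediate:
\begin{align}
U\subseteq U'&\ \Longrightarrow\ \dep(f,X,U)\subseteq\dep(f,X,U'),
\label{eq:mono}\\
J=\dep(f,X,U)&\ \Longrightarrow\ \dep(f,X,J)=J.\label{eq:idem}
\end{align}

Fix a network of width at most $w$ and an integer $s\ge1$, and put
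$\ell=(w+1)s$.  Number the distinct terms of each gate $g$, starting
from one.  Let $\first_g(X)$ be the number of the first term of $g$
that is true on input $X$, or zero if there is none.  Call a set
$C\subseteq V$ \emph{exposed} at $X$ if
\[
|\dep(\first_g,X,U)|\ge s
\]
for some gate $g$ and some $U\subseteq C$ with $|U|\le\ell$.

Being exposed concerns changes to at most $\ell$ variables.
Nevertheless, if $C$ is not exposed, we can control arbitrary changes
within $C$.

\begin{lemma}\label{lem:local}
If $C$ is not exposed at $X$, then $|\dep(g,X,C)|<s$ for every gate
$g$.
\end{lemma}
\begin{proof}
We use induction along the network.  Every literal in a term $\tau$
of $g$ is a variable or an earlier gate, possibly negated.  So the
set $U_\tau=\dep(\tau,X,C)$ has at most $ws$ elements.

Among the sets $\dep(\first_g,X,U)$ with $U\subseteq C$ and
$|U|\le\ell$, choose one of maximum cardinality, and call it $J$.
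Then $|J|<s$, and so $|J\cup U_\tau|\le\ell$ for each term $\tau$.
By \eqref{eq:idem} and \eqref{eq:mono}, the set
$\dep(\first_g,X,J\cup U_\tau)$ contains $J$.  By maximality, it
equals $J$.

Let $Y$ agree with $X$ outside $C$.  Put $Y_0=X[Y/J]$ and
$Y_\tau=X[Y/(J\cup U_\tau)]$.  For every term $\tau$ of $g$, we now
have
\[
\first_g(Y_\tau)=\first_g(Y_0)\qquad\text{and}\qquad
\tau(Y_\tau)=\tau(Y).
\]
Suppose that $g$ is true at $Y$, by a term $\tau$.  Then $\tau$ is
true at $Y_\tau$, so $\first_g(Y_0)=\first_g(Y_\tau)\ne0$, and $g$ is
true at $Y_0$.  Conversely, suppose that $g$ is true at $Y_0$, and
let $\tau$ be its first true term there.  Then $\tau$ is also the
first true term at $Y_\tau$, so $\tau$ is true at $Y$.

Thus $g(Y)=g(Y_0)$ for all such $Y$, which means that
$\dep(g,X,C)\subseteq J$.
\end{proof}

\subsubsection{A hard function}

Fix $m,s\ge1$.  For a prime $q\ge s$, let $V=\mathbb F_q^{m+1}$.  A
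\emph{curve} is a set
\[
\{(t,f_1(t),\dots,f_m(t))\mid t\in\mathbb F_q\},
\]
where the $f_i$ are polynomials of degree less than $s$.  This is the
familiar polynomial design, as used by Nisan and Wigderson \cite{nw}.
There are $q^{ms}$ curves, each with $q$ points.  By interpolation,
any $s$ distinct points lie on at most one curve.  Let $\varphi_q(X)$
be true if some curve is disjoint from $X$.

A \emph{$p$-random restriction} independently leaves each variable
free with probability $p$, and otherwise fixes it to a uniformly
random bit.  We use H\aa stad's switching lemma \cite{hastad} in the
following form \cite[Section~4.4]{odonnell}.  If a DNF has at most
$k$ literals per term, then the probability that it requires a
decision tree of height at least $t$ after a $p$-random restriction
is at most $(5pk)^t$.

\begin{lemma}\label{lem:switch}
Fix $m,s,d,w\ge1$ and $\delta>0$.  There is a constant $c$ such that
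the following holds for all large primes $q$ and every network over
$V$ of depth at most $d$, width at most $w$ and size at most
$q^{ms}$.  Choose $X\subseteq V$ uniformly.  Independently, put each
variable in a set $W$ with probability $q^{-\delta}$.  Then, with
probability at least $1-q^{-ms}$, all gates $g$ satisfy
$|\dep(\first_g,X,W)|\le c\log q$.
\end{lemma}
\begin{proof}
As the width is bounded, a gate $g$ has $h=q^{O(1)}$ distinct terms
$\tau_1,\dots,\tau_h$.  For each $j\le h$, add a gate
$g_j=\tau_1\lor\dots\lor\tau_{j-1}$.  The $i$th binary digit of
$\first_g$ is the disjunction of the terms $\tau_j\land\neg g_j$ over
all $j$ whose $i$th digit is one.  Add these $O(\log q)$ gates too.
Doing so for all $g$ gives a network of depth at most $d+1$, width at
most $w+1$ and size at most $q^e$, for a constant $e$.

Fixing the variables outside $W$ according to $X$ amounts to $d+1$
successive $p$-random restrictions, with $p=q^{-\delta/(d+1)}$.
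Choose an integer $t$ with $t\delta/(d+1)\ge e+ms+1$.  Suppose that,
after $i$ rounds, all gates of depth at most $i$ have decision trees
of height at most $t$.  Then a gate of depth $i+1$ is a DNF in the
free variables with at most $(w+1)t$ literals per term.  After the
next round, it fails to have a tree of height at most $t$ with
probability at most $(5p(w+1)t)^t=O(q^{-e-ms-1})$.

By a union bound, all gates end up with trees of height at most $t$,
except with probability $O(q^{-ms-1})$.  In that case, each of the
$O(\log q)$ digits of $\first_g$ depends on fewer than $2^t$
variables.
\end{proof}

\begin{proposition}\label{prop:lower}
Fix $m,s,d,w\ge1$ and $0<\eta<1$.  For all large primes $q$, every
network of depth at most $d$ and width at most $w$ that computes
$\varphi_q$ has size greater than $q^{ms-\eta}$.
\end{proposition}
\begin{proof}
Suppose that the size is at most $q^{ms-\eta}$.  Recall that
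$\ell=(w+1)s$.  Choose $X$ and $W$ as in Lemma~\ref{lem:switch}, with
$\delta=\eta/(2\ell)$.  Let $Z$ be the number of curves exposed at
$X$.  Let $Z'$ be the number of curves that, for some gate $g$,
contain at least $s$ points of $\dep(\first_g,X,W)$.

Fix $X$ and a curve exposed by a gate $g$ and a set $U$.  With
probability at least $q^{-\delta\ell}=q^{-\eta/2}$ we have
$U\subseteq W$, and then $Z'$ counts the curve, by \eqref{eq:mono}.
Hence $\mathbb E[Z]\le q^{\eta/2}\,\mathbb E[Z']$.

Since $s$ points lie on at most one curve, the event of
Lemma~\ref{lem:switch} implies $Z'\le q^{ms-\eta}(c\log q)^s$.
Outside that event, we still have $Z'\le q^{ms}$.  Therefore
\[
\mathbb E[Z]\le q^{\eta/2}\bigl(q^{ms-\eta}(c\log q)^s+1\bigr)
=o(q^{ms}).
\]
By Markov's inequality, with probability $1-o(1)$ some curve is not
exposed.  Also, the probability that some curve has fewer than $s$
points in $X$ is at most $q^{ms}(q+1)^s2^{-q}=o(1)$.  So we can fix
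an $X$ that contains at least $s$ points of every curve, and a curve
$C$ that is not exposed at $X$.

Applied to the output gate, Lemma~\ref{lem:local} says that
$J=\dep(\varphi_q,X,C)$ has fewer than $s$ elements.  The assignments
$X-C$ and $X-J$ agree with $X$ outside $C$, and with each other on
$J$.  So $\varphi_q(X-C)=\varphi_q(X-J)$.  However, $X-C$ is disjoint
from the curve $C$, whereas $X-J$ meets every curve.  This is a
contradiction.
\end{proof}

\subsubsection{The arity hierarchy}

\begin{theorem}\label{thm:hierarchy}
Let $m\ge2$.  Over a one-letter alphabet, $Q_m$ is not computed by
any nonrecursive, packing-free program whose predicates all have
arity less than $m$.
\end{theorem}
\begin{proof}
Take $s=m^2$ and a large prime $q$.  Give the points $v\in V$
distinct numbers $y_v\in\{0,\dots,|V|-1\}$.  Give the $q^s$
polynomials $f$ of degree less than $s$ distinct numbers
$x_f\in\{0,|V|,\dots,(q^s-1)|V|\}$.  The sum $x_f+y_v$ determines
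both $f$ and $v$, and is less than $n=q^{s+m+1}$.  For
$X\subseteq V$, consider the instance where $K$ holds all the $x_f$,
and
\[
B=\{y_v\mid v\in X\},\qquad
R_i=\{x_f+y_v\mid v=(t,v_1,\dots,v_m)\text{ and }v_i=f(t)\}.
\]
The program defining $Q_m$ derives $T(x_{f_1},\dots,x_{f_m})$ exactly
when $X$ meets the curve of $f_1,\dots,f_m$.  So the value of $Q_m$
is $\varphi_q(X)$.

Suppose that a program as in the statement computes $Q_m$.  In the
network of Lemma~\ref{lem:network}, fix all input facts other than
the facts $B(y_v)$ according to our instance.  We obtain a network
for $\varphi_q$ of bounded depth and width, and of size
\[
O(n^{m-1})=O(q^{(s+m+1)(m-1)})=O(q^{ms-1}).
\]
This contradicts Proposition~\ref{prop:lower} with $\eta=1/2$.
\end{proof}

The theorem also has a consequence in the original setting of
\cite{ahpv}.  Proposition~\ref{prop:known}(1) makes the program for
$Q_m$ monadic at the price of two constants, and this number is
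optimal.

\begin{corollary}\label{cor:constants}
Over any alphabet, a nonrecursive, packing-free program of arity less
than $m$ that computes $Q_m$ must mention at least two letters.
\end{corollary}
\begin{proof}
Suppose that it mentions no letter other than $a$.  By safety, on
inputs over $\{a\}$ it behaves as a program over the alphabet
$\{a\}$.  This contradicts Theorem~\ref{thm:hierarchy}.
\end{proof}

\subsection{Recursion and intermediate predicates}

The remaining separations have counterparts in
\cite[Section~5]{ahpv}.  We need witnesses that work over small
alphabets and that are Boolean wherever possible.

We use an observation from \cite[Section~5.1.1]{ahpv}.  If the
nullary output $S$ is the only IDB name, then rules with $S$ in the
body derive nothing new.  With Lemma~\ref{lem:packing}, this gives
\begin{equation}\label{eq:bool}
F\le_D^{\rm bool}F\cap\{\E,\N\}\qquad\text{whenever }\I\notin F.
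\end{equation}

\begin{lemma}\label{lem:sep}
The following hold over every alphabet.
\begin{enumerate}
\item Some query in $\{\R\}$ cannot be computed without $\R$.
\item Some Boolean query in $\{\I,\R\}$ can be computed neither
without $\R$ nor without $\I$.
\item Some Boolean query in $\{\I,\N\}$ cannot be computed without
$\I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a letter $a$.

(1) Take the rules $S(x)\gets R(x)$ and
$S(x\cdot x\cdot x)\gets S(x\cdot x)$.  The second rule derives at
most one path from each path.  On nonempty paths, it lowers the
exponent of two in the length.  So the program terminates.  From
$a^{2^k}$ it derives $a^{3^k}$, which for large $k$ exceeds the bound
of Lemma~\ref{lem:bound}.

(2) By the time hierarchy theorem, there is a decidable set
$H\subseteq\mathbb N$ for which $n\in H$ cannot be decided in time
polynomial in $n$.  The query asks whether $R$ contains some $a^n$
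with $n\in H$.  The fact $U(\epsilon)$ and the rules
\[
U(a\cdot x)\gets U(x),\,R(a\cdot x\cdot y),\qquad
R'(x)\gets U(x),\,R(x)
\]
compute $R'=R\cap a^*$.  The one-letter case of
Theorem~\ref{thm:complete} then puts the query in $\{\I,\R\}$.  It
needs $\R$ by Lemma~\ref{lem:bound}, and hence needs $\I$ by
\eqref{eq:bool}.

(3) The rules $T\gets R(x)$ and $S\gets\neg T$ test whether $R$ is
empty.  By \eqref{eq:bool}, it suffices to exclude programs in
$\{\E,\N\}$.  Some rule of such a program fires on the empty
instance, under some valuation.  Its negated predicates then forbid
only finitely many paths.  Put any other flat path in $R$.  The rule
still fires, so the program is wrong.
\end{proof}

\subsection{Equations}

The next query is taken from \cite[Lemma~5.8]{ahpv}, whose proof
turns variables into fresh letters.  One additional letter is enough.

\begin{lemma}\label{lem:onlya}
Let $|D|\ge2$ and $a\in D$.  The Boolean query
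$R\cap a^*\ne\emptyset$ is computed in $\{\E\}$ and in $\{\I\}$, but
in no fragment that lacks both features.
\end{lemma}
\begin{proof}
The rule $S\gets R(x),\,a\cdot x=x\cdot a$ computes the query, and
Proposition~\ref{prop:known} translates it to $\{\I\}$.  For the last
claim, by \eqref{eq:bool}, consider a program in $\{\N\}$ for the
query.  Let $k$ exceed its number of symbols.  On $\{R(a^k)\}$, some
rule fires under a valuation $\nu$.  All values of $\nu$ lie in
$a^*$.  Each positive predicate $R(e)$ of the rule contains a path
variable, and no constant other than $a$.

Take a letter $b\neq a$.  Define $\nu'(x)=\nu(x)\cdot b^k$ for path
variables, and let $\nu'$ agree with $\nu$ on atomic variables.  Let
$J$ consist of the images under $\nu'$ of the positive predicates.
Every path in $J$ contains $b$, so the query is false on $J$.

We claim that the rule fires on $J$ under $\nu'$, which is a
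contradiction.  If it does not, then $\nu'(f)=\nu'(e)$ for some
literals $\neg R(f)$ and $R(e)$ of the body.  The number of $b$'s in
$\nu'(e)$ is a multiple of $k$.  The number in $\nu'(f)$ is congruent
modulo $k$ to the number of constants $b$ in $f$, which is less than
$k$.  So $f$ has no constant $b$.  Erasing all $b$'s now gives
$\nu(f)=\nu(e)=a^k$, although $\nu$ satisfied $\neg R(f)$.
\end{proof}

\section{Putting it all together}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $D$ be any alphabet, and let $F_1$ and $F_2$ be fragments.  Then
$F_1\le_D F_2$ if and only if all of the following hold:
\begin{enumerate}
\item $\N\in F_1\Rightarrow\N\in F_2$;
\item $\R\in F_1\Rightarrow\R\in F_2$;
\item $(\I\in F_1\land F_1\cap\{\N,\R\}\ne\emptyset)
\Rightarrow\I\in F_2$;
\item if $|D|\ge2$: \ $F_1\cap\{\E,\I\}\ne\emptyset\Rightarrow
F_2\cap\{\E,\I\}\ne\emptyset$;
\item if $|D|=1$: \
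$(\{\I,\N\}\subseteq F_1\land F_1\cap\{\A,\P\}\ne\emptyset)
\Rightarrow F_2\cap\{\A,\P,\R\}\ne\emptyset$.
\end{enumerate}
The same conditions characterize $F_1\le_D^{\rm bool}F_2$, except
that condition~2 is required only when $\I\in F_1$.
\end{theorem}

For infinite $D$, the statement about $\le_D$ is
\cite[Theorem~6.1]{ahpv}, with two of the conditions there merged
into our fourth.

\begin{proof}
We begin with the necessity of each condition.
\begin{enumerate}
\item The rule $S\gets\neg R(\epsilon)$ computes a nonmonotone query.
\item Use Lemma~\ref{lem:sep}(1), or Lemma~\ref{lem:sep}(2) when
$\I\in F_1$.
\item Use Lemma~\ref{lem:sep}(2) and (3).
\item Use Lemma~\ref{lem:onlya}.
\item Replacing each predicate $T(e_1,\dots,e_k)$ with $k\ge2$ by
$T(\pack{e_1}\cdots\pack{e_k})$ shows that
\begin{equation}\label{eq:pack}
\{\A,\I,\N\}\le_D\{\I,\N,\P\}.
\end{equation}
So the premise implies that $F_1$ expresses $Q_2$.  By
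Theorem~\ref{thm:hierarchy}, the fragment $\{\E,\I,\N\}$ does not.
\end{enumerate}
All these witnesses are Boolean, except that of
Lemma~\ref{lem:sep}(1).  This proves necessity for
$\le_D^{\rm bool}$ as well.

Next we prove sufficiency for $\le_D$.  By the theorem just cited, we
may assume that $D$ is finite.  There are four cases.

\emph{Case $\{\I,\R\}\subseteq F_1$.}  By conditions 1--3, $F_2$
contains $\I$ and $\R$, and contains $\N$ if $F_1$ does.  Apply
Theorem~\ref{thm:complete}.

\emph{Case $\{\I,\N\}\subseteq F_1$ and $\R\notin F_1$.}  Here
$\{\I,\N\}\subseteq F_2$.  Lemma~\ref{lem:packing} and
Proposition~\ref{prop:known}(2) give $F_1\le_D\{\A,\I,\N\}$.  If
$|D|\ge2$, we finish by Proposition~\ref{prop:known}(1).  So let
$|D|=1$.  If $F_1$ contains neither $\A$ nor $\P$, then
$F_1\le_D\{\I,\N\}$ by Lemma~\ref{lem:eq}.  Otherwise, $F_2$ contains
$\A$, $\P$ or $\R$, by condition~5.  Accordingly,
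$\{\A,\I,\N\}\le_DF_2$ holds by inclusion, by \eqref{eq:pack}, or by
Theorem~\ref{thm:complete}.

\emph{Case $\I\notin F_1$.}  Lemma~\ref{lem:packing} gives
$F_1\le_DF_1\cap\{\E,\N,\R\}$.  By conditions 1 and 2, we are done
unless $\E\in F_1-F_2$.  If $|D|=1$, Lemma~\ref{lem:eq} removes $\E$.
If $|D|\ge2$, condition~4 gives $\I\in F_2$.  Then use
Theorem~\ref{thm:complete} if $\R\in F_1$, and
Proposition~\ref{prop:known}(2) and (1) otherwise.

\emph{Case $\I\in F_1$ and $\N,\R\notin F_1$.}
Lemma~\ref{lem:packing} and Proposition~\ref{prop:known}(3) give
$F_1\le_D\{\E\}$.  The pair $(\{\E\},F_2)$ also satisfies the
conditions, so the previous case applies.

Finally, consider sufficiency for $\le_D^{\rm bool}$.  If
$\I\notin F_1$, we may delete $\R$ from $F_1$, by \eqref{eq:bool}.
After that, all five conditions hold, and we use sufficiency for
$\le_D$.
\end{proof}

For $|D|\ge2$, the classes are represented by the eight subsets of
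$\{\E,\N,\R\}$, together with $\{\I,\N\}$, $\{\I,\R\}$ and
$\{\I,\N,\R\}$.  For $|D|=1$, the four representatives containing
$\E$ disappear and $\{\A,\I,\N\}$ is added, which yields
Figure~\ref{fig:hasse}.  For Boolean queries, the representatives
with $\R$ but without $\I$ disappear as well.  This leaves seven
classes for $|D|\ge2$ and six for $|D|=1$.

\section{Conclusion}\label{sec:concl}

The relative power of the six features depends on the alphabet only
through the presence of a second letter.  Without that letter, tuples
can still be simulated by packing or by recursion.  If neither is
available, each additional column strengthens programs with negation.

Several earlier results are related to Theorem~\ref{thm:complete}.
Bonner and Mecca \cite{bm} established computational completeness for
Sequence Datalog with predicates of higher arity.  Halpern
\cite{halpern} showed that a single unary predicate makes Presburger
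arithmetic highly undecidable.  Je\.z and Okhotin \cite{jo} proved
completeness for systems of equations over sets of natural numbers.
The last two results use infinite sets subject to constraints,
whereas our relations are finite and derived bottom-up.  At the other
end, Datalog restricted to the factors of one input word captures
polynomial time \cite{fp}.

One question that we leave open concerns recursion with small
numbers.  Our simulation derives numbers far larger than its input,
while nonrecursive programs stay within a linear bound.  Does the
arity hierarchy over one letter remain strict at every level for
recursive programs that obey such a linear bound?

\end{document}
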